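# SIMULATED ANNEALING FINDS NEAR-OPTIMAL VECTOR QUANTIZERS IN POLYNOMIAL TIME IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let the $N$ output levels of a quantizer be perturbed at random, one at a time, under the Metropolis rule. How long does it take to come near a global optimum? We show that polynomially many steps suffice when the levels come from a finite set and the dimension, the distortion exponent and the accuracy $\varepsilon$ are fixed. The initial codebook is arbitrary, and so is the source, provided its optimal distortion is positive and finite.

If a perturbation can carry a level anywhere, then with high probability geometric cooling visits a codebook that one centroid step brings within a factor $1+\varepsilon$ of optimal. Annealing is therefore a randomized polynomial-time approximation scheme for k-means clustering in fixed dimension. With small perturbations only, a variant comes within $1+\varepsilon$ of the best quantizer having $\lfloor(1-\varepsilon)N\rfloor$ levels. In contrast, the proposal of Linde, Buzo and Gray, with the noise absorbed into the source distribution, can miss the optimum by an arbitrarily large factor.

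## I. INTRODUCTION AND PRELIMINARIES

Suppose that a quantizer is improved by local changes, and that noise is injected to keep it out of local optima. Will it approach a global optimum, and how soon? Linde, Buzo and Gray [15] proposed adding noise to the source and withdrawing it gradually while Lloyd's algorithm runs. They conjectured that the result is globally optimal. Abaya and Wise [1] showed that if the quantizer at each stage is globally optimal, then so is any limit of these quantizers. This leaves open whether a local algorithm can find such quantizers. In Section III we show that the scheme can fail when it is run on the distributions of the noisy sources.

Our main results concern noise applied to the output levels, that is, simulated annealing. This is an established heuristic for quantizer design [14,19]. The general convergence theory [11] requires logarithmic cooling and gives no polynomial bound. Polynomial-time near-optimality of annealing is known for matchings [18] and spanning trees [8], both of which can be solved exactly by other means. Mean-square quantizer design is NP-hard in the plane [17], and it is hard to approximate when the dimension is unbounded [3]. To our knowledge, no polynomial-time $(1+\varepsilon)$ guarantee was known for annealing on this problem.

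The closest work is that of Cohen-Addad, Klein and Mathieu [6] and of Friggstad, Rezapour and Salavatipour [9]. They showed that in fixed dimension a codebook is nearly optimal if no simultaneous exchange of a large constant number of levels improves it. Much faster specialized schemes also exist; see [5].

These results do not settle the behavior of annealing. Carried out one level at a time, an improving exchange may pass through very poor codebooks. The temperature must be high enough to cross this barrier, yet low enough that the gain is not lost elsewhere. We prove that barrier and gain can be made comparable, and that a single scale serves for all codebooks (Theorems 2.1 and 2.2). The bounds on annealing follow (Theorems 2.3 and 2.4).

Several ideas are borrowed. Isolated pairs, the deletion of non-isolated levels and the grouping of exchanges come from [6], and the cutting lemma in the Appendix is in the spirit of [4,9]. The hitting-time estimate uses the path method of [7]. As in [16], we never need the chain to mix.

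We now fix notation. Let $r\ge1$, let $F$ be a distribution on $\mathbb R^k$ with finite $r$-th moment, and let $\mathcal Y\subset\mathbb R^k$ be a finite set of admissible levels. A codebook $c\in\mathcal Y^N$ has distortion
$$D(c)=\int d(x,c)^r\,dF(x),\qquad d(x,c)=\min_i|x-c_i|.$$
Write $D_M$ for the least distortion attainable with $M$ admissible levels. **We assume throughout that $D_N>0$.** If $V_1,\dots,V_N$ are the nearest-neighbor cells of $c$, put
$$D^+(c)=\sum_i\min_{y\in\mathcal Y}\int_{V_i}|x-y|^r\,dF(x).$$
Replacing each level by the corresponding minimizer is the *centroid step*. It yields a codebook of distortion at most $D^+(c)$.

Let $n\ge\max\{2,N,|\mathcal Y|\}$. A *noise* is a symmetric stochastic matrix $q$ on $\mathcal Y$.

- It is *wide* if $q(y,y')\ge1/n$ for all $y,y'$. Uniform resampling is an example.
- It is *connected* if any $a,b\in\mathcal Y$ are joined by a chain of transitions, each of probability at least $1/n$, that stays within distance $|a-b|$ of $a$. Nearest-neighbor steps on a cubic grid, with holding at the boundary, are an example when $n\ge2k$.

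A *Metropolis step* for an energy $H$ chooses $i$ uniformly and proposes the codebook $c'$ in which $c_i$ is replaced by a sample from $q(c_i,\cdot)$. It accepts with probability $\min\{1,e^{H(c)-H(c')}\}$. The resulting chain is reversible with respect to the probability law $\pi\propto e^{-H}$.

We will need to hold some levels fixed and ignore some inputs. Let $\mu$ be the restriction of $F$ to a Borel set, and let $P$ be a possibly empty family of *pinned* levels. For a family $X$ of further levels put
$$d_X(x)=d(x,P\cup X),\qquad J(X)=\int d_X^r\,d\mu .$$
Families may contain repeated points. Ties in distance are broken by a fixed order in which $P$ comes first.

Given families $A$ and $B$, say that $b\in B$ *selects* its nearest member of $P\cup A$. A member of $A$ is *idle* if it is not selected. Let $b(x)$ be the member of $P\cup B$ nearest to $x$. Either $b(x)\in P$, or $b(x)$ selects a level $a$ with
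$$|a-b(x)|\le d_A(x)+d_B(x),\qquad |x-a|\le d_A(x)+2d_B(x).\tag{1}$$
Define the *weight* of a member of $A$ as the $\mu$-integral of $(d_A+2d_B)^r$ over its cell. By (1), deleting any set of idle levels raises $J$ by at most their total weight. If $|A|-|B|\ge t\ge u\ge1$, at least $t$ levels are idle. Minkowski's inequality then gives $u$ idle levels of total weight at most
$$\frac ut\left(J(A)^{1/r}+2J(B)^{1/r}\right)^r.\tag{2}$$

The next fact is adapted from the single-swap analysis in [2].

**Theorem 1.1.** *There is a constant $C_0=C_0(r)$ such that, if $|B|\le|A|=m$ and $0<J(A)$ and $J(B)\le J(A)/C_0$, then replacing some member of $A$ by some member of $B$ lowers $J$ by at least $J(A)/(2m)$.*

Proof: Pair each level of $A$ that is selected exactly once with its selector. Suppose $v$ members of $B$ remain. At least $v$ members of $A$ remain, and at most $v/2$ of these are selected. So the remaining members of $B$ can be paired with idle levels, each used at most twice.

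For a pair $(a,b)$, replace $a$ by $b$. Send the inputs with $b(x)=b$ to $b$, and reassign the other inputs in the cell of $a$ by (1). Now sum over the pairs, noting that $d_A\le d_B$ wherever $b(x)\in P$. The changes in $J$ total at most
$$J(B)-J(A)+2\left[\left(J(A)^{1/r}+2J(B)^{1/r}\right)^r-J(A)\right].$$
For large $C_0$ this is at most $-J(A)/2$. ∎

## II. DEVELOPMENT

In this section, constants depend only on $k$, $r$ and the accuracy parameter $\gamma$ or $\varepsilon$. A *shift* carries one level from a point $a$ to a point $b$. While in transit the level may occupy any point within distance $|a-b|$ of $a$. A bound holds *throughout* a sequence of shifts if it holds for all such positions.

We begin with a codebook that has both more levels and more distortion than a competitor. Let $0<\gamma<1$, $m=|A|\ge1$ and $E=J(A)>0$, and assume that
$$|B|\le m-\lfloor\gamma m\rfloor,\qquad J(B)\le(1-\gamma)E.\tag{3}$$
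We seek a bounded number of shifts whose gain and barrier are both of order $E/m$.

Suppose first that $m\le m_0$, a constant to be chosen below. Shift each selected member of $A$ to the closest of its selectors, and shift idle members to the other points of $B$. (A similar matching is used for moving centers in [12].) If $b(x)$ selects $a$, the level that starts at $a$ always stays within $|a-b(x)|$ of $a$. By (1), every $x$ always has a level within $2d_A+3d_B$. Thus $J\le5^rE$ throughout, and at the end $J\le(1-\gamma)E$. This settles the case of bounded $m$.

Now let $m>m_0\ge2/\gamma$. Choose $\zeta\in(0,\gamma/4]$ with $(1+2\zeta)^r-1\le\gamma/4$. Apply Theorem A.1 of the Appendix to the disjoint union of $A$ and $B$. It gives at most $2m$ pieces $X_i$, with guard families $Z_i$ and $|X_i|+|Z_i|\le p_0$. *Exchange $i$* deletes $A\cap X_i$ and inserts copies of $(B\cap X_i)\cup Z_i$. It changes the number of levels by an integer $s_i$, where
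$$|s_i|\le p_0,\qquad \sum_i s_i\le|B|-m+2\zeta m\le0 .$$

Each input $x$ makes up to two charges.

- If its nearest member of $P\cup A$ lies in $A\cap X_i$, it charges the nonnegative amount $(1+2\zeta)^r\max(d_A,d_B)^r-d_A^r$ to exchange $i$.
- If $d_B<d_A$, then $b(x)\in B$, and $x$ charges $d_B^r-d_A^r$ to the exchange whose piece contains $b(x)$.

When any set of exchanges is performed, the cost of $x$ changes by at most its charges to that set. This is clear if the exchange bearing the second charge is performed, or if neither charged exchange is. In the remaining case the nearest level $a\in X_i$ is deleted. If $b(x)\in P\cup X_i$, then $b(x)$ is available. Otherwise some guard in $Z_i$ lies within $\zeta|a-b(x)|\le2\zeta\max(d_A,d_B)$ of $a$ or of $b(x)$, and the first charge pays for using it.

The integral of all the charges is at most
$$J(B)-E+\big((1+2\zeta)^r-1\big)\big(E+J(B)\big)\le-\gamma E/2.\tag{4}$$

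Next we split the exchanges into groups of at most $2p_0$, each with $\sum s_i\le0$. Append dummy terms $+1$ to make the total zero. Order the terms by taking a nonnegative one when the partial sum is at most zero, and a negative one otherwise. All partial sums lie in $(-p_0,p_0]$, so some nonempty block of at most $2p_0$ terms sums to zero. Remove that block and repeat. Finally, discard the dummies.

By (4), some group lowers $J$ by at least $\gamma E/(4m)$. If it deletes more levels than it inserts, retain the excess. We obtain a family $A'$ of $m$ levels with
$$J(A')\le E-\gamma E/(4m).$$
It arises from $A$ by deleting $u\le2p_0^2$ levels and inserting $u$ others.

It remains to pass from $A$ to $A'$ cheaply, which we do by borrowing idle levels. Take $m_0$ so large that $\lfloor\gamma m\rfloor\ge2p_0^2$. By (2), there are $u$ idle levels $S$ of $A$, and $u$ idle levels $S'$ of $A'$, each set having total weight at most
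$$w=3^r uE/\lfloor\gamma m\rfloor .$$
Let $U$ consist of $A$ and the $u$ inserted levels. A level that is idle in $A$ or in $A'$ is also idle in $U$, and its weight in $U$ is no larger. Hence
$$J(A\setminus S)\le E+w,\qquad J\big(U\setminus(S\cup S')\big)\le E+2w,\qquad J(A'\setminus S')\le E+w .$$
Now pass through the $m$-element families
$$A\ \to\ U\setminus S\ \to\ U\setminus S'\ \to\ A'.$$
Each arrow takes at most $u$ shifts. During each arrow, the corresponding family in the preceding display stays in place. So $J\le E+2w$ throughout, and we have proved the following.

**Theorem 2.1.** *There is an integer $p=p(k,r,\gamma)$ with this property. Under (3), some sequence of at most $p$ shifts, each ending at a point of $A\cup B$, lowers $J$ by at least $E/(pm)$, while $J\le E+pE/m$ throughout.*

Two difficulties remain. An optimal competitor has as many levels as our codebook, so (3) need not hold. Also, a fixed temperature requires a scale of gain and barrier that does not depend on the current codebook.

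Let $0<\varepsilon<1$. Let $j$ be the largest integer below $N$ with $D_{N-j}\le(1+\varepsilon/2)D_N$. The scale will be
$$\lambda=D_N/(j+1).$$
With $C_1=2\cdot7^r/\varepsilon$, we have
$$t<N\ \text{ and }\ D_{N-t}\le3D_N\quad\Longrightarrow\quad t<C_1(j+1).\tag{5}$$
For otherwise, apply (2) with $\mu=F$, no pinned levels and $u=j+1$, taking $A$ and $B$ optimal with $N$ and $N-t$ levels. This gives $D_{N-j-1}\le(1+\varepsilon/2)D_N$, contrary to the choice of $j$.

Let $O$ be an optimal codebook with $N-j$ levels. Let $c$ be any $N$-level codebook with $D^+(c)>(1+\varepsilon)D_N$. Choose $\eta\in(0,1/4]$ so that $\kappa=(1+4\eta)^r$ satisfies $\kappa^2(1-\varepsilon/4)\le1-\varepsilon/5$. In particular, $\kappa\le2$.

Call $a\in c$ and $o\in O$ *partners* if $|a-o|<\eta|z-o|$ for every other member $z$ of the disjoint union of $c$ and $O$. Each partner is then the unique nearest member of its codebook to the other, so the pairs are disjoint. Call an input *settled* if its nearest members of $c$ and of $O$ are partners.

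Pin the levels of $c$ that have partners, and let $\mu$ be the restriction of $F$ to the unsettled inputs. Let $A$ and $B$ be the levels of $c$ and of $O$ without partners. Put
$$m=|A|,\qquad E=J(A),\qquad E_O=\int d(x,O)^r\,d\mu ,$$
so that $|B|=m-j$. Settled inputs keep their levels when $A$ is changed. Therefore
$$D(P\cup X)-D(c)\le J(X)-E\quad\text{for every }X.\tag{6}$$

Consider an unsettled input $x$ and partners $a,o$.

- Suppose $o$ is nearest to $x$ in $O$. The nearest level in $c$ is some $a'\ne a$, and $|a'-o|\le2|x-o|+|a-o|$. Hence $|a-o|\le4\eta|x-o|$.
- Suppose $a$ is nearest to $x$ in $c$. The nearest level in $O$ is some $o'\ne o$, and $|o'-o|\le2|x-a|+2|a-o|$. Hence $|a-o|\le4\eta|x-a|$.

So replacing the nearest level of an unsettled input by its partner multiplies its cost by at most $\kappa$. Doing this on the cells of $O$, and then on the cells of $c$, gives
$$J(B)\le\kappa E_O,\qquad D^+(c)\le D(O)-E_O+\kappa E .$$
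Since $E_O\le\frac32D_N$, the second inequality yields
$$\kappa E\ge E_O+\varepsilon D_N/2\ge(1+\varepsilon/3)E_O.$$
It follows that
$$J(B)\le\kappa E_O\le(1-\varepsilon/5)E,\qquad J(B)\le3D_N,\qquad E\ge\varepsilon D_N/4.\tag{7}$$
In particular, $m\ge1$.

We claim that some $B'\subset B$ satisfies (3) with a constant $\gamma$, and that
$$E/m\ge\lambda/C_3\tag{8}$$
for a constant $C_3$. If $j>m/4$, both claims follow from (7) with $B'=B$ and any $\gamma\le\varepsilon/5$. So assume that $j\le m/4$.

For $o\in B$ write $\rho=d(o,c)$. Call $o$ *replaceable* if another level $\nu(o)$ of $O$ lies within $2\rho/\eta$ of it. Suppose that $o$ is not replaceable. Since it has no partner, two levels of $c$ lie within $\rho/\eta$ of it. Both have $o$ as their unique nearest member of $O$, so both belong to $A$. Thus at most $m/2$ members of $B$ are not replaceable, and at least $m/4$ are replaceable.

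The graph with edges $o\to\nu(o)$ has no loops and has out-degree at most one, so it is 3-colorable. Hence there is a set $R$ of at least $m/12$ replaceable levels with $\nu(R)\cap R=\emptyset$.

An input $x$ in the $O$-cell of $o\in R$ is unsettled, and $\rho\le d(x,O)+d(x,c)$. Both $\nu(o)$ and its partner, if it has one, are within
$$d(x,O)+2\rho/\eta+2\rho\le(3/\eta)\big(d(x,O)+d(x,c)\big)$$
of $x$. By (7), the $r$-th power of the right side has $\mu$-integral at most $(9/\eta)^rE$. Put $C_2=12(9/\eta)^r$. For each integer $u$ with $0\le u\le m/12$, the $u$ members of $R$ whose cells contribute least form a set $R_u$ with
$$D(O\setminus R_u)\le D(O)+C_2uE/m,\qquad J(B\setminus R_u)\le\kappa E_O+C_2uE/m.\tag{9}$$

Take $\gamma=\varepsilon/(10C_2)$ and $u=\lfloor\gamma m\rfloor$. By (7) and (9), $B'=B\setminus R_u$ satisfies (3).

Next take $u=\lfloor\min\{m/12,\ mD_N/(C_2E)\}\rfloor$. By (9), $D_{N-j-u}\le3D_N$. By (5), the minimum is therefore less than $(C_1+1)(j+1)$. Whichever term attains it, (8) follows, since $E\ge\varepsilon D_N/4$. The claim is proved.

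There are now two cases.

- If $E>3C_0D_N$, then (7) and Theorem 1.1 give a single replacement that gains at least $E/(2m)\ge\lambda/(2C_3)$.
- If $E\le3C_0D_N$, then $m\ge\max\{j,1\}$ gives $E/m\le6C_0\lambda$. With (8), Theorem 2.1 applied to $A$ and $B'$ gives a gain and a barrier of order $\lambda$.

By (6), these bounds pass from $J$ to $D$. We arrive at the main structural result.

**Theorem 2.2.** *For $0<\varepsilon<1$ there is an integer $p=p(k,r,\varepsilon)$ with this property. For every $F$, $\mathcal Y$ and $N$ there is a number $\lambda\in[D_N/N,D_N]$ such that, from every codebook $c$ with $D^+(c)>(1+\varepsilon)D_N$, at most $p$ single-level replacements lead to distortion at most $D(c)-\lambda/p$. The codebooks on the way have distortion at most $D(c)+p\lambda$.*

We can now analyze annealing with wide noise. Start from any codebook $c_0$. In stage $s=0,1,2,\dots$, perform $\tau$ Metropolis steps with
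$$H=D/T_s,\qquad T_s=2^{-s}D(c_0).$$
Each stage begins where the previous one ended.

First we bound the distortion at the start of a stage. If $D(c)\ge C_0D_N$, Theorem 1.1 gives a replacement gaining at least $D(c)/(2n)$, and it is proposed with probability at least $n^{-2}$. Uphill moves add at most $T$ to the expected distortion in one step, because $xe^{-x/T}\le T$. Thus, with $\sigma=1/(2n^3)$, a step from any $c$ to $c'$ satisfies
$$\mathbb E\,[D(c')-C_0D_N]\le(1-\sigma)\big(D(c)-C_0D_N\big)+T .$$
If $\tau\ge4n^3$, then $(1-\sigma)^\tau\le1/4$. Induction on $s$ shows that at the start of stage $s$,
$$\mathbb E\,D\le C_0D_N+8n^3T_s.\tag{10}$$

Put $\ell=\log(4n^{2p})$, and consider the stage whose temperature satisfies
$$\frac{\lambda}{2p\ell}<T\le\frac{\lambda}{p\ell}.$$
Its index is at most $\log_2(D(c_0)/D_N)+\log_2(2p\ell N)$. Along the paths of Theorem 2.2, $H$ falls by at least $\ell$ and rises by at most $2p^2\ell$. By Theorem A.2, the chain started at $c$ avoids $\{D^+\le(1+\varepsilon)D_N\}$ for the whole stage with probability at most
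$$\pi(c)^{-1/2}\exp(-\tau n^{-C_4}).$$

Here $\log(1/\pi(c))\le N\log n+D(c)/T$. Also $D_N\le N\lambda\le2p\ell NT$. By (10) and Markov's inequality, the stage starts with $D(c)/T\le n^{C_5}$, except with probability $1/(2n)$. A polynomial $\tau$ then makes the displayed probability at most $1/(2n)$. This gives our main theorem.

**Theorem 2.3.** *For $0<\varepsilon<1$ there is a constant $C=C(k,r,\varepsilon)$ with this property. Let the noise be wide, and anneal as above from any $c_0$ with $\tau\ge n^C$ steps per stage. With probability at least $1-1/n$, within the first $\log_2(D(c_0)/D_N)+C\log n$ stages the chain visits a codebook $c$ with*
$$D^+(c)\le(1+\varepsilon)D_N .$$

The schedule uses neither $\lambda$ nor $D_N$, and the chain is never restarted. One simply records the best result of a centroid step seen so far. That step is not fed back into the chain.

Wide noise was needed for the replacement in Theorem 1.1, whose barrier we have not controlled. If a small loss of rate is accepted, we can use small perturbations and also omit the record keeping. Suppose that $N'=\lfloor(1-\varepsilon)N\rfloor\ge1$, and take
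$$H=\beta\log D,\qquad\beta=C_6N\log n .$$
A proposal is then accepted with probability $\min\{1,(D(c)/D(c'))^\beta\}$. In effect, the temperature is proportional to the current distortion.

Let $\mathcal G=\{D\le(1+\varepsilon/3)D_{N'}\}$. For $c\notin\mathcal G$, apply Theorem 2.1 with $\mu=F$, no pinned levels, $A=c$, $B$ optimal with $N'$ levels, and $\gamma=\varepsilon/4$. If the noise is connected, each shift can be realized by at most $n$ transitions of probability at least $1/n$. Along the resulting path, $H$ falls by at least $\beta/(pN)$ and rises by at most $\beta p/N$.

For large $C_6$, Theorem A.2 applies. Since $1/\pi(c_0)\le n^N(D(c_0)/D_N)^\beta$, the chain enters $\mathcal G$ within $n^C(1+\log(D(c_0)/D_N))$ steps, except with probability $n^{-N}$.

By reversibility, the probability of going from $c$ to $c'$ in any given number of steps is at most $\pi(c')/\pi(c)$. Starting in $\mathcal G$, the probability that $D>(1+\varepsilon)D_{N'}$ at any given later time is therefore at most
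$$n^N\left(\frac{1+\varepsilon/3}{1+\varepsilon}\right)^\beta\le n^{-N},$$
again for large $C_6$. The strong Markov property at the entrance time gives the following.

**Theorem 2.4.** *For $0<\varepsilon<1$ there are constants $C_6$ and $C$, depending only on $k,r,\varepsilon$, with this property. Let the noise be connected, let $N'=\lfloor(1-\varepsilon)N\rfloor\ge1$, and run the Metropolis chain for $H=(C_6N\log n)\log D$ from any $c_0$. At each time $t\ge n^C(1+\log(D(c_0)/D_N))$,*
$$\Pr\{D(c_t)\le(1+\varepsilon)D_{N'}\}\ge1-2n^{-N}.$$

The proofs use only the triangle inequality and the fact that a ball is covered by a bounded number of balls of half the radius. Both theorems therefore hold in doubling metric spaces, with constants depending on the doubling constant in place of $k$.

Uphill moves are essential, even with wide noise. Let $r=N=2$, let $F$ be uniform on the four points $(\pm\sqrt2,\pm1)$, and let $\mathcal Y=\{(0,\pm1),(\pm\sqrt2,0)\}$. The codebook $\{(0,\pm1)\}$ has distortion $2$, and every change of one level raises it to at least $5/2$. The optimum is $1$.

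## III. APPLICATIONS

Consider first mean-square design from a training sequence, which is the k-means problem. Let $F$ be the empirical distribution of $L$ vectors with $b$-bit integer coordinates, more than $N$ of them distinct. Write $D_N^{\rm opt}$ for the optimum with unrestricted levels.

Let $\mathcal Y$ consist of all averages of $h=\lceil1/\varepsilon\rceil$ training vectors, repetitions allowed. The average of $h$ independent samples from a cell has expected cost $1+1/h$ times that of the centroid [13]. Hence $D_N\le(1+\varepsilon)D_N^{\rm opt}$. We may take uniform noise and $n=L^h$.

Some cell contains two distinct integer vectors, so $D_N\ge1/(2L)$. Also $D(c_0)\le k4^{b+1}$. Theorem 2.3 therefore needs $O(b+\log L)$ stages of polynomial length. With probability at least $1-1/n$, it returns distortion at most $(1+\varepsilon)^2D_N^{\rm opt}$. Thus annealing is a randomized polynomial-time approximation scheme in each fixed dimension, with $N$ part of the input. Taking $r=1$ and a given set of sites $\mathcal Y$ gives the corresponding result for the discrete k-median problem.

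Next let $F$ be a fixed distribution on $[0,1]^k$ with a nonzero absolutely continuous part. By Zador's theorem [10, Theorem 6.2], $N^{r/k}D_N^{\rm opt}$ has a finite positive limit. Let $\mathcal Y$ be the grid of mesh $N^{-2}$, and let the noise move a level by one grid step. Rounding a codebook to this grid changes $D^{1/r}$ by at most $\sqrt k\,N^{-2}$.

For all large $N$, Theorem 2.4 then gives, with high probability,
$$D(c_t)\le(1+2\varepsilon)(1-\varepsilon)^{-r/k}D_N^{\rm opt}$$
at each time $t$ beyond a polynomial in $N$. Each step requires one evaluation of $D$. For these sources, small perturbations suffice to come within any fixed factor greater than one of the optimum with the same number of levels.

Finally, we return to the proposal of [15] in the distributional form studied in [1]. Lloyd's algorithm is run on the law of $W_a=(1-a)X+aZ$ while $a$ decreases from $1$ to $0$. Take $k=1$ and $r=N=2$, and let $Z$ be standard normal and independent of $X$. Let $X$ equal $R$ with probability $w=R^{-3/2}$, and otherwise be uniform on $[-1,1]$. A Lloyd iteration sends the decision threshold $t$ to
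$$\Phi_a(t)=\tfrac12\big(\mathbb E[W_a\mid W_a\le t]+\mathbb E[W_a\mid W_a>t]\big),$$
which is nondecreasing in $t$.

Without the atom, $W_a$ has a symmetric log-concave density. Then $\Phi_a(t)-t=\frac12(e(t)-e(-t))$, where $e(t)=\mathbb E[W_a-t\mid W_a>t]$. The hazard rate is nondecreasing, and by symmetry it is not constant on $[-\frac12,\infty)$. Hence $e(\frac12)<e(-\frac12)$. So $\Phi_a$ maps $[-\frac12,\frac12]$ into its interior, with a margin that is uniform in $a\in[0,1]$ by compactness.

Restoring the atom changes $\Phi_a(\pm\frac12)$ by $O(wR)=O(R^{-1/2})$, uniformly in $a$. For large $R$, the interval $[-\frac12,\frac12]$ is therefore invariant under every $\Phi_a$.

The scheme starts at the Gaussian optimum $t=0$. Whatever the schedule and the number of iterations per stage, its levels stay bounded independently of $R$. Their distortion for $X$ is at least $w(R-O(1))^2\sim\sqrt R$, while the codebook $\{0,R\}$ has distortion at most $1/3$. This is consistent with the theorems of [1], which assume global optimality at each stage.

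## IV. CONCLUSION

In fixed dimension, and with levels drawn from a finite set, annealing finds a nearly optimal quantizer in polynomially many steps from any start. The reason is that every poor codebook has an improvement whose barrier is comparable to its gain.

The exponent $C$ obtained here is far too large to guide a practical schedule. Theorem 2.3 concerns the best recorded codebook, and Theorem 2.4 gives up a fraction $\varepsilon$ of the levels. We have not determined whether small perturbations suffice for every source with no loss of rate.

## APPENDIX

We prove the two auxiliary results used in Section II.

**Theorem A.1.** *For $0<\zeta<1$ there is an integer $p_0=p_0(k,\zeta)$ such that every finite family $X$ in $\mathbb R^k$ has a partition into nonempty pieces $X_t$, with guard families $Z_t\subset X$, satisfying:*

*(a) $|X_t|+|Z_t|\le p_0$ and $\sum_t|Z_t|\le\zeta|X|$;*

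*(b) if $a\in X_t$ and $b\in X\setminus X_t$, some member of $Z_t$ is within $\zeta|a-b|$ of $a$ or of $b$.*

Proof: Choose an integer $\Lambda$ such that any ball of radius $10\rho$ is covered by $\Lambda$ sets of diameter at most $\rho/2$. Put $L=\lceil8\Lambda/\zeta\rceil$ and $\xi=\zeta/(16\Lambda L)$. Choose $g$ such that any finite set of diameter at most $4\rho$ has a $\xi\rho$-net consisting of at most $g$ of its points. Put $M=\lceil8g/\zeta\rceil$.

Initially all points are *active* and none is *marked*. At step $t$, if at least $M$ points are active, take a smallest closed ball that is centered at an active point and contains at least $M$ active points. Let $\rho_t$ be its radius. These radii are nondecreasing.

If $\rho_t>0$, minimality shows that any ball of radius $10\rho_t$ contains at most $\Lambda M$ active points. Divide the region between radii $\rho_t$ and $2\rho_t$ into $L$ shells of equal width. Choose one whose active points form a family $S_t$ of size at most $\Lambda M/L$. Let $I_t$ be the active points enclosed by that shell, and let $G_t\subset I_t$ be a $\xi\rho_t$-net of $I_t$ of size at most $g$. If $\rho_t=0$, let $I_t$ be $M$ coincident active points, let $G_t$ be one of them, and let $S_t$ be empty. In both cases, active points outside $I_t\cup S_t$ are at distance at least $\rho_t/L$ from $I_t$.

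Mark $G_t\cup S_t$, and deactivate $X_t=I_t\setminus G_t$. Let $Z_t$ consist of the points of $I_t\cup S_t$ marked so far. When fewer than $M$ points are active, perform a last step with $I_t$ equal to all of them and $G_t=S_t=\emptyset$.

Each step but the last deactivates at least $M/2$ points and has $|G_t\cup S_t|\le\zeta M/4$. So $\sum_t|G_t\cup S_t|\le\zeta|X|/2$. A member of $Z_t$ either lies in $G_t\cup S_t$ or is a marked point deactivated at step $t$. This proves (a) with $p_0=2\Lambda M$.

For (b), we may assume that $a$ is never marked, since otherwise $a\in Z_t$. Put $b_0=b$. As long as $b_i$ is deactivated at a step $s_i<t$, let $b_{i+1}\in G_{s_i}$ be within $\xi\rho_{s_i}$ of it. This ends at a point $b_l$ that is active at step $t$. We claim that
$$|b-b_l|\le\zeta|a-b|/2.\tag{11}$$

Assume $l\ge1$. Positive radii along this chain more than double every $2\Lambda$ terms. Indeed, suppose that $\rho=\rho_{s_i}>0$ and $\rho_{s_{i+2\Lambda}}\le2\rho$. These $2\Lambda+1$ steps deactivate more than $\Lambda M$ points. All of them are active at step $s_i$ and lie within $4\Lambda\xi\rho+8\rho\le10\rho$ of $b_i$, which is impossible.

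Writing $\rho^*=\rho_{s_{l-1}}$, we conclude that every $b_i$ is within $4\Lambda\xi\rho^*=\zeta\rho^*/(4L)$ of $b$. The point $a$ is unmarked and survives step $s_{l-1}$, so $|a-b_{l-1}|\ge\rho^*/L$. Hence $|a-b|\ge\rho^*/(2L)$, and (11) follows.

Suppose that $b_l\in I_t\cup S_t$. Then it is marked: by construction if $l\ge1$, and because $b\notin X_t$ if $l=0$. So it belongs to $Z_t$, and (11) gives (b). Otherwise $t$ is not the last step, and $\rho_t/L\le|a-b_l|\le2|a-b|$. Some point of $G_t\subset Z_t$ is then within $\xi\rho_t\le\zeta|a-b|$ of $a$. ∎

**Theorem A.2.** *Consider the Metropolis chain for $H$, a set $\mathcal G$ of codebooks, an integer $p\ge1$ and a number $h\ge0$. Suppose that each $c\notin\mathcal G$ starts a path of at most $pn$ single-level changes such that:*

*(a) each change $y\to y'$ has $q(y,y')\ge1/n$, and at most $p$ distinct levels are moved;*

*(b) $H\le H(c)+h$ along the path, and $H\le H(c)-\log(4n^{2p})$ at its end.*

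*Then the chain started at any $c$ avoids $\mathcal G$ through time $t$ with probability at most*
$$\pi(c)^{-1/2}\exp\left(-\frac{t\,e^{-h}}{8p\,n^{2p+3}}\right).$$

Proof: Let $K$ be the transition matrix, and take norms and inner products in $L^2(\pi)$. Erase loops from the paths, and let $\phi(c)$ be the end of the path from $c$. At most $W=n^{2p}$ codebooks differ from a given one in at most $p$ levels. So each codebook, and each transition, lies on at most $W$ paths.

A transition $(v,v')$ on the path from $c$ satisfies
$$\pi(v)K(v,v')\ge n^{-2}\min\{\pi(v),\pi(v')\}\ge n^{-2}e^{-h}\pi(c).$$
Also $\pi(\phi(c))\ge4W\pi(c)$. Let $f$ vanish on $\mathcal G$. Using the Cauchy–Schwarz inequality along each path,
$$\begin{aligned}
\|f\|^2&\le2\sum_{c\notin\mathcal G}\pi(c)f(\phi(c))^2+2\sum_{c\notin\mathcal G}\pi(c)\big(f(c)-f(\phi(c))\big)^2\\
&\le\tfrac12\|f\|^2+2pn\cdot n^2e^hW\sum_{v,v'}\pi(v)K(v,v')\big(f(v)-f(v')\big)^2 .
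\end{aligned}$$
The last sum equals $2\langle f,(I-K)f\rangle$. Hence
$$\langle f,Kf\rangle\le(1-\theta)\|f\|^2,\qquad\theta=\frac{e^{-h}}{8pn^{2p+3}}.$$

Let $K_0$ be the restriction of $K$ to the complement of $\mathcal G$. It is self-adjoint, and $|\langle f,K_0f\rangle|\le\langle|f|,K_0|f|\rangle$. Thus $\|K_0\|\le1-\theta$. For $c\notin\mathcal G$, the probability in question is $(K_0^t1)(c)$, which is at most $\pi(c)^{-1/2}(1-\theta)^t$. ∎

## REFERENCES

[1] E.F. Abaya and G.L. Wise, Convergence of Vector Quantizers with Application to the Design of Optimal Quantizers, Proc. 19th Allerton Conf., pp. 79-88, 1981.

[2] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala and V. Pandit, Local Search Heuristics for k-Median and Facility Location Problems, SIAM J. Comput., 33 (2004), pp. 544-562.

[3] P. Awasthi, M. Charikar, R. Krishnaswamy and A.K. Sinop, The Hardness of Approximation of Euclidean k-Means, Proc. Symp. Comput. Geom., 2015.

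[4] V. Bhattiprolu and S. Har-Peled, Separating a Voronoi Diagram via Local Search, Proc. Symp. Comput. Geom., 2016.

[5] V. Cohen-Addad, Karthik C.S., D. Saulpic and C. Schwiegelshohn, Almost-Optimal Upper and Lower Bounds for Clustering in Low Dimensional Euclidean Spaces, arXiv:2603.09846, 2026.

[6] V. Cohen-Addad, P.N. Klein and C. Mathieu, Local Search Yields Approximation Schemes for k-Means and k-Median in Euclidean and Minor-Free Metrics, SIAM J. Comput., 48 (2019), pp. 644-667.

[7] P. Diaconis and D. Stroock, Geometric Bounds for Eigenvalues of Markov Chains, Ann. Appl. Probab., 1 (1991), pp. 36-61.

[8] B. Doerr, A. Rajabi and C. Witt, Simulated Annealing is a Polynomial-Time Approximation Scheme for the Minimum Spanning Tree Problem, Algorithmica, 86 (2024), pp. 64-89.

[9] Z. Friggstad, M. Rezapour and M.R. Salavatipour, Local Search Yields a PTAS for k-Means in Doubling Metrics, SIAM J. Comput., 48 (2019), pp. 452-480.

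[10] S. Graf and H. Luschgy, Foundations of Quantization for Probability Distributions, Springer, Berlin, 2000.

[11] B. Hajek, Cooling Schedules for Optimal Annealing, Math. Oper. Res., 13 (1988), pp. 311-329.

[12] I. van der Hoog, M. van Kreveld, W. Meulemans, K. Verbeek and J. Wulms, Topological Stability of Kinetic k-Centers, arXiv:1810.00794, 2018.

[13] M. Inaba, N. Katoh and H. Imai, Applications of Weighted Voronoi Diagrams and Randomization to Variance-Based k-Clustering, Proc. Symp. Comput. Geom., pp. 332-339, 1994.

[14] T. Kanungo, D.M. Mount, N.S. Netanyahu, C.D. Piatko, R. Silverman and A.Y. Wu, A Local Search Approximation Algorithm for k-Means Clustering, Comput. Geom., 28 (2004), pp. 89-112.

[15] Y. Linde, A. Buzo and R.M. Gray, An Algorithm for Vector Quantizer Design, IEEE Trans. Comm., COM-28 (1980), pp. 84-95.

[16] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D.X. Wu, Locally Stationary Distributions: A Framework for Analyzing Slow-Mixing Markov Chains, Proc. IEEE Symp. Found. Comput. Sci., 2024.

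[17] M. Mahajan, P. Nimbhorkar and K. Varadarajan, The Planar k-Means Problem is NP-Hard, Theoret. Comput. Sci., 442 (2012), pp. 13-21.

[18] G.H. Sasaki and B. Hajek, The Time Complexity of Maximum Matching by Simulated Annealing, J. ACM, 35 (1988), pp. 387-403.

[19] K. Zeger, J. Vaisey and A. Gersho, Globally Optimal Vector Quantizer Design by Stochastic Relaxation, IEEE Trans. Signal Process., 40 (1992), pp. 310-322.
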